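# What Prior-Free Pay-Per-Action Mechanisms Can Learn: A Characterization for Independent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

An item is allocated in each of $T$ periods. Its recipient privately observes a value in $[0,1]$ after consuming it and then reports that value; there are no bids. We ask how much welfare can be obtained if the gain from lying must be $o(T)$ for *every* sequence of values. Consider a fixed number of agents whose value processes are independent and whose conditional means are bounded away from 0 and 1. Up to $o(T)$, the answer is exactly the welfare of a non-strategic learner that samples the values at a vanishing rate.

The positive direction needs no distributional assumption. Any such learner with samples of bounded precision, accurate or not, is matched by a mechanism that is asymptotically ex-post incentive compatible and whose charge in each period lies between zero and the reported value. For stationary processes with finitely many values, the characterization becomes a formula: the optimal welfare is that of a second-price auction on the agents' expected values given the remote past. One family of mechanisms approaches this optimum in all of these environments. The mechanisms are not computationally efficient, and their errors vanish slowly.

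## 1 Introduction

A seller has one item to allocate in each of $T$ periods. The agent who receives it learns its worth by consuming it and tells the seller, truthfully or not. Values change over time, and the seller sees them only through these reports. Nazerzadeh, Saberi and Vohra (2013), henceforth NSV, introduced this model of pay-per-action advertising. They asked for a mechanism that is:

1. individually rational;
2. incentive compatible;
3. close to the second-price auction in welfare and revenue;
4. free of prior knowledge about the distribution of values.

NSV start from a learner that estimates values from occasional random samples. They show that if the learner is accurate enough, it can be turned into a mechanism with the first three properties in the limit.

Accuracy is an assumption about the environment, and their incentive guarantee depends on it. Suppose the learner averages past reports. Let a rival have value $1/2$, and let an agent have value $0$ in the first half of the horizon and $0.9$ in the second. If she is truthful, she almost never wins. If she reports just under $1/2$ in the first half, she wins almost the entire second half at price $1/2$. Her gain is linear in $T$.

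We take the fourth requirement literally. The gain from lying must be $o(T)$ for every sequence of values in $[0,1]$, even for an agent who knows that sequence in advance. We obtain three results.

**Every sparse learner can be used.** Take any learner that reads $o(T)$ bits about the values. With a fixed number of agents, there is a mechanism that meets our incentive requirement and obtains the learner's welfare, up to $o(T)$, on every sequence. It never pays an agent and never charges more than the value just reported. If the learner happens to be accurate, the mechanism obtains second-price welfare and revenue. If not, the incentive guarantee is unaffected.

**Nothing else does better.** Suppose values are independent across agents, as in NSV, and conditional means are bounded away from 0 and 1. Then every mechanism that meets the incentive requirement is matched, up to $o(T)$, by a learner with a vanishing exploration rate. This includes mechanisms that read all reports, explore adaptively, use arbitrary transfers and are tailored to the true distribution. Neither assumption can be dropped.

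**Stationary values admit a formula and a universal mechanism.** Suppose in addition that each agent's values are stationary and finitely valued. The optimal welfare per period is
$$E\Big[\max_i E[u_{i0}\mid \text{remote past of agent } i]\Big].$$
A mechanism that knows nothing about the environment comes arbitrarily close to it, and to the corresponding second-price revenue.

The idea behind the mechanism is as follows. If a learner reads few bits, then all possible lies together can steer it to only a small set of allocation sequences. A second learner, reading somewhat more, can compete with that whole set. With truthful reports it therefore does as well as any manipulation of the first. A third learner competes with all manipulations of the second, and so on. When $L$ such learners are averaged, the gains from manipulation telescope to $O(T/L)$.

For the converse, we repeatedly replace an agent's value by a noisy copy of its own forecast. Incentive compatibility forces each replacement to leave her utility almost unchanged. After $K$ replacements, at most $T/K$ bits of information about her values remain.

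**Organization.** Sections 1.1 and 1.2 cover the application and earlier work. Section 2 gives the model and Section 3 the mechanism. Section 4 states the results and works out two examples. The proofs are in Section 5 and the appendix. Section 6 contains extensions and counterexamples, and Section 7 lists open problems.

### 1.1 Applications to Online Advertising

Under pay-per-action pricing, an advertiser is charged for conversions that only she observes. Under-reporting can destroy the revenue of a naive auction (Zhang et al. 2024). The publisher forecasts conversions with a statistical model, and the advertiser may know things that the model does not, such as the date of her next promotion. The incentive to report honestly should survive such a mismatch.

Our results say what this robustness costs. Under the assumptions above, the publisher can still exploit persistent differences between advertisers, seasonal patterns and slow drift. It must give up the gains from short-lived fluctuations that can be predicted only from an advertiser's own latest reports.

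### 1.2 Related Work

#### 1.2.1 Fixed Private Information

In pay-per-click auctions, clicks are observed and each agent bids once. Babaioff et al. (2014) and Devanur and Kakade (2009) show that deterministic truthful mechanisms must separate exploration from exploitation. Babaioff et al. (2015) avoid this by randomization, and Chen et al. (2026) study a contextual procurement version. Our converse has a similar flavor. It concerns unverifiable feedback, and it holds for randomized and approximately truthful mechanisms.

#### 1.2.2 Dynamic Private Information

With a known model of the value processes, efficient mechanisms are given by Bergemann and Välimäki (2010) and Athey and Segal (2013).

Without such a model, the closest work is NSV. Kandasamy et al. (2023) obtain $T^{2/3}$ rates for general outcomes when rewards have fixed means. Leon and Etesami (2025) treat unknown Markov environments, and Robertson and Koyejo (2023) adapt the NSV reduction to comparison feedback. Braverman et al. (2019) and Ben Yahmed et al. (2024) study bandit arms that withhold rewards. The positive results in these papers assume a stochastic model that the learner can fit. Within those models their rates are much better than ours.

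Huh and Kandasamy (2024) allow arbitrary types that are reported *before* each decision. Braverman et al. (2021) study revenue with arbitrary values under limited liability. We know of no earlier characterization of the attainable welfare when reports follow consumption.

Several of our tools are borrowed.

- Payments follow the maximal-in-range principle (Nisan and Ronen 2007).
- Each learner is a label-efficient form of multiplicative weights (Cesa-Bianchi et al. 2005).
- Enumerating the feedback that a learner might receive is an idea of Ben-David et al. (2009).
- Telescoping over *time scales* appears in selective prediction (Drucker 2013; Qiao and Valiant 2019) and in swap regret (Dagan et al. 2024; Peng and Rubinstein 2024). Our levels are instead sets of manipulations.
- The converse uses the convex indirect utility of Rochet (1987). Its entropy calculation is a discrete relative of the identity of Duncan (1970).

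## 2 Definitions and Notation

There are $n\ge2$ agents and a known horizon $T$. Agent $i$ has value $u_{it}\in[0,1]$ for item $t$. A public context may be revealed at the start of each period. An *environment* is a joint distribution of values and contexts, possibly deterministic. Values and contexts are unaffected by allocations and independent of the mechanism's coins.

Let $\mu_{it}$ be the expectation of $u_{it}$ given all values before $t$ and the contexts up to $t$. Let $\gamma_t$ be the second-highest of $\mu_{1t},\dots,\mu_{nt}$.

The variable $x_{it}\in\{0,1\}$ indicates that agent $i$ receives item $t$. If she does, she reports $r_{it}\in[0,1]$. She is *truthful* if she always reports $u_{it}$. Her payment is $p_{it}$ and her utility is $\sum_t(x_{it}u_{it}-p_{it})$. Mechanisms are measurable and have finite expected payments.

**Individual Rationality.** A mechanism is *pay-per-action* if $0\le p_{it}\le x_{it}r_{it}$ always holds. A truthful agent then has nonnegative utility in every period.

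**Incentive Compatibility.** A mechanism is *$\epsilon$-IC* if, for every fixed array of values and contexts, no agent can raise her expected utility by more than $\epsilon T$ by deviating while the others are truthful. A deviation may depend on the entire array, on the history, and on the coins already tossed.

The guarantee therefore holds in every environment, whatever the agents know. NSV use the ratio of the two utilities rather than their difference. As $\epsilon\to0$, our definition makes that ratio tend to one for any agent whose truthful utility is linear in $T$.

**Efficiency and Revenue.** With all agents truthful, let $W(\mathcal M)=E\sum_{i,t}x_{it}u_{it}$ and $R(\mathcal M)=E\sum_{i,t}p_{it}$.

**Definition 1.** A *sampling-based learner* $\mathcal L$ with exploration rate $\eta$ works as follows. In each period, independently with probability $\eta$, a uniformly random agent $i$ is sampled, and the learner sees a bit that equals 1 with probability $u_{it}$. From earlier samples, the contexts so far and its own coins, it computes estimates $\widehat\mu_{it}$. It recommends an agent $j_t$ with the highest estimate. We write
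$$W(\mathcal L)=E\sum_t u_{j_t,t},\qquad \Delta_t=\max_i|\widehat\mu_{it}-\mu_{it}|.$$
For a given environment, $W^*(\eta)$ is the supremum of $W(\mathcal L)$ over learners with rate $\eta$.

For binary conversions, the bit is the value itself. Charging the learner for its exploration would change $W(\mathcal L)$ by at most $\eta T$.

**Definition 2.** For $0<\delta<1/2$, an environment is *$\delta$-regular* if it has no contexts, the agents' value sequences are independent, and $\delta\le\mu_{it}\le1-\delta$ for all $i,t$.

Regularity allows values equal to 0 or 1, and it places no other restriction on dependence over time.

A *policy* $y$ chooses in each period a probability vector $y_t$ over agents, using only the contexts so far. We write $\langle v,y\rangle=\sum_{i,t}v_{it}y_{it}$. The array $v^{-i}$ is $v$ with agent $i$'s entries replaced by zeros.

## 3 A Tower of Learners

The input is a finite nonempty set $\Pi$ of policies and an integer $L\ge4$. Put
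$$\alpha=1/L,\qquad \rho_\ell=(nL)^{-1-6(L+1-\ell)}\quad(1\le\ell\le L+1).$$
Thus $\rho_{\ell+1}=(nL)^6\rho_\ell$ and $\rho_{L+1}=\alpha/n$.

Split the horizon into $L$ billing cycles whose lengths differ by at most one. Everything except unpaid bills is reset between cycles. We describe one cycle, of length $M$. Inner products in this section and in Section 5.1 run over that cycle.

**Records.** A *record* $S$ is a set of pairs $(t,j)$, called marks. Given a finite family $\mathcal C$ of policies, assign to $y\in\mathcal C$ at time $t$ the weight
$$\prod_{(s,j)\in S,\ s<t}(1+\alpha y_{js}).$$
Let $q[\mathcal C,S]_t$ be the weighted average of the vectors $y_t$. For each fixed $S$, this defines a policy $q[\mathcal C,S]$.

**Levels.** Set $\mathcal C_0=\Pi$. For $\ell=1,\dots,L$, the family $\mathcal C_\ell$ consists of:

- all members of $\mathcal C_{\ell-1}$;
- the policy $q[\mathcal C_{\ell-1},S]$, for every record $S$ with at most $B_\ell=n\rho_\ell M/\alpha$ marks;
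- the policy $y_t+y_{it}(\sigma_t-e_i)$, for every $y\in\mathcal C_{\ell-1}$, $\sigma\in\Pi$ and agent $i$, where $e_i$ is the $i$-th unit vector.

The second group contains the possible manipulations of learner $\ell$. A policy in the third group takes the items that $y$ gives to $i$ and reassigns them by $\sigma$; it is needed only for revenue. Families are counted with multiplicity, so their index sets do not depend on the contexts. Define
$$h_\ell(v)=\max_{y\in\mathcal C_\ell}\langle v,y\rangle,\qquad \Phi(v)=\frac1L\sum_{\ell=1}^Lh_\ell(v).$$

The mechanism is shown in Figure 1.

> Start the cycle with empty records $S_1,\dots,S_L$.
>
> **In each period $t$:**
> 1. Compute $q^\ell_t=q[\mathcal C_{\ell-1},S_\ell]_t$ for every $\ell$.
> 2. Give the item to agent $i$ with probability $\pi_{it}=\frac\alpha n+\frac{1-\alpha}L\sum_\ell q^\ell_{it}$.
> 3. The recipient $i$ reports $r_{it}$. She pays the smaller of $r_{it}$ and her debt, and her debt falls by that amount.
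> 4. For each $\ell$, add $(t,i)$ to $S_\ell$ with probability $\rho_\ell r_{it}/\pi_{it}$.
>
> **At the end of the cycle:** put $\widehat r_{jt}=x_{jt}r_{jt}/\pi_{jt}$ and
> $$Q_i=\Phi(\widehat r^{\,-i})-\langle r^{-i},x\rangle .$$
> Let the bill $b_i$ be the point of $[0,\sum_tx_{it}r_{it}]$ nearest to $Q_i$. Add $b_i$ to agent $i$'s debt.
>
> Debts start at zero. Any debt left at time $T$ is forgiven.

*Figure 1: Mechanism $\mathcal M(\Pi,L)$.*

The probabilities in step 4 are at most one, because $\pi_{it}\ge\alpha/n\ge\rho_\ell$. Marks are drawn after the report, so an agent cannot know which of her reports the learners will use. The quantity $Q_i$ is an estimated VCG payment in which $\Phi$ plays the role of optimal welfare.

## 4 Main Result

**Theorem 1.** *Fix $n$ and $\delta$. For each $T$, let a $\delta$-regular environment and a number $w_T$ be given. The following are equivalent as $T\to\infty$.*

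*(A) There are $\epsilon_T$-IC mechanisms with $\epsilon_T\to0$ and welfare at least $w_T-o(T)$.*

*(B) There are such mechanisms that are also pay-per-action.*

*(C) There are sampling-based learners with exploration rates $\eta_T\to0$ and welfare at least $w_T-o(T)$.*

Taking $w_T=E\sum_t\max_i\mu_{it}$ characterizes the regular environments in which asymptotic efficiency is compatible with prior-free incentives.

The theorem follows from two finite-horizon bounds. The first makes no distributional assumption.

**Theorem 2.** *There is an absolute constant $c\ge4$ with the following property. Let $0<\epsilon\le1$, $L=\lceil c/\epsilon\rceil$ and $\kappa=(nL)^{-7L}$. If*
$$\ln(2n|\Pi|)\le\kappa T,\tag{1}$$
*then $\mathcal M(\Pi,L)$ is pay-per-action and $\epsilon$-IC. For every array of values and contexts, truthful reporting gives*
$$W\ \ge\ \max_{\sigma\in\Pi}\langle u,\sigma\rangle-\epsilon T,\tag{2}$$
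$$E\sum_tp_{it}\ \ge\ E\max_{\sigma\in\Pi}\sum_tx_{it}\sum_{j\ne i}\sigma_{jt}u_{jt}-\epsilon T\quad\text{for every } i.\tag{3}$$

Inequality (3) is a second-price guarantee. An agent pays at least what any policy in $\Pi$ would obtain by giving her items to her rivals. For fixed $n$, condition (1) allows $\epsilon\to0$ whenever $\ln|\Pi|=o(T)$.

**Corollary 3.** *Let $\mathcal L$ be any sampling-based learner with rate $\eta\le\epsilon\kappa/2$, and let $T\ge2\ln(4n^2)/\kappa$. There is an $\epsilon$-IC pay-per-action mechanism such that, in every environment,*
$$W\ge W(\mathcal L)-2\epsilon T\ \ge\ E\sum_t\big(\max_i\mu_{it}-2\Delta_t\big)-2\epsilon T,$$
$$R\ge E\sum_t(\gamma_t-2\Delta_t)-(n+1)\epsilon T .$$

The estimation error $\Delta_t$ affects welfare and revenue only. In NSV it also controls incentive compatibility and individual rationality, through their Condition (C1).

The proof uses only the expected number of bits that $\mathcal L$ reads. It therefore also covers time-varying exploration rates with average $\eta$, and $b$-bit samples with $b\eta$ in place of $\eta$.

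**Theorem 4.** *In a $\delta$-regular environment, every $\epsilon$-IC mechanism $\mathcal M$ satisfies*
$$W(\mathcal M)\le W^*(\eta)+9n\Big(\frac{\epsilon}{\delta\eta}\Big)^{1/3}T\qquad\text{for all }0<\eta\le1 .$$

**Proof of Theorem 1.** Assume (C), and let $\epsilon_T$ tend to zero slowly enough that the hypotheses of Corollary 3 hold for large $T$. This gives (B), which implies (A). Given (A), we may take $0<\epsilon_T\le1$ for large $T$. Theorem 4 with $\eta_T=\sqrt{\epsilon_T}$ then gives (C). □

### 4.1 Examples

Both examples use the same mechanism, based on universal block coding in the spirit of Ziv (1972). Fix $\epsilon$, and let $L$ and $\kappa$ be as in Theorem 2.

A *dictionary* is a nonempty set of at most $e^{\kappa k/2}$ words in $\{1,\dots,n\}^k$, for some $k$ with $n^k\le\sqrt T$. Let $\Pi_\epsilon$ contain every sequence of $T$ agents that is a prefix of a concatenation of words from a single dictionary.

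For each $k$ there are at most $2^{\sqrt T}$ dictionaries, and each yields at most $e^{\kappa(T+k)/2}$ sequences. So (1) holds once $T$ is large in terms of $n$ and $\epsilon$. For such $T$, let $\mathcal U_\epsilon=\mathcal M(\Pi_\epsilon,L)$. This mechanism is $\epsilon$-IC and pay-per-action, and it depends only on $n$, $\epsilon$ and $T$.

#### 4.1.1 Stationary Values

Suppose there are no contexts, and the agents' values are independent stationary processes $(u_{it})_{t\in\mathbb Z}$, each taking finitely many values. The mechanism operates at times $1,\dots,T$. Define agent $i$'s remote past and her long-range forecast by
$$\mathcal T_i=\bigcap_{m\ge1}\sigma(u_{is}:s\le-m),\qquad \mu^\infty_{it}=E[u_{it}\mid\mathcal T_i].$$
Let $w^*$ and $r^*$ be the expectations of the highest and the second-highest of $\mu^\infty_{10},\dots,\mu^\infty_{n0}$.

**Theorem 5.** *(a) In every such environment,*
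$$\liminf_{T\to\infty}\frac{W(\mathcal U_\epsilon)}T\ge w^*-\epsilon,\qquad \liminf_{\epsilon\to0}\ \liminf_{T\to\infty}\frac{R(\mathcal U_\epsilon)}T\ge r^* .$$

*(b) Suppose the environment is also $\delta$-regular. For every $\zeta>0$ there is $\epsilon>0$, depending on the environment, such that every $\epsilon$-IC mechanism, for any horizon $T$, has welfare at most $(w^*+\zeta)T$.*

The proof is in Appendix A. In the limit, once incentives must be prior-free, knowing the distribution is worth nothing in these environments.

Two cases illustrate the formula.

- If conversions are independent given periodic conversion rates with a random phase, the remote past reveals the rates. Full second-price welfare is attainable.
- If each agent's values form a $\delta$-regular, irreducible and aperiodic finite Markov chain, the remote past is trivial and $w^*=\max_iE[u_{i0}]$. As $\epsilon\to0$, nothing beats giving every item to one agent, although the values may be quite predictable.

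#### 4.1.2 Drifting Values

For an arbitrary environment, let $D=E\sum_{t<T}\max_i|\mu_{i,t+1}-\mu_{it}|$. Put $k=\lceil2\ln n/\kappa\rceil$.

**Corollary 6.** *For $T$ large in terms of $n$ and $\epsilon$,*
$$W(\mathcal U_\epsilon)\ge E\sum_t\max_i\mu_{it}-2kD-\epsilon T,\qquad R(\mathcal U_\epsilon)\ge E\sum_t\gamma_t-2kD-n\epsilon T.$$

**Proof.** The $n$ constant words of length $k$ form a dictionary. In each block of $k$ periods, rank the agents by their means in the block's first period. Use the top agent in (2), and the top agent other than $i$ in (3).

These choices, and $x_t$, depend only on earlier values, the contexts so far and independent coins. So $u_{jt}$ may be replaced by $\mu_{jt}$ in expectation. The expected sum over $t$ of the largest change in a mean since the start of the block is at most $kD$, and the ranking loses at most twice that. □

For i.i.d. values $D=0$. For Brownian motions reflected at 0 and 1 with vanishing volatility, $D=o(T)$. Thus one mechanism handles bounded versions of both examples in NSV.

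## 5 Analysis

### 5.1 The Mechanism

Assume (1). Fix the values, the contexts, the agents' strategies and one cycle. Extend $r_{it}$ to all agents by letting it be the report that $i$ *would* make if she received item $t$. Include the agents' private coins in the initial history. Then $r_t$, $q^\ell_t$ and $\pi_t$ are all *predictable*, that is, determined by the history before period $t$.

The next two lemmas are proved in Appendix A.

**Lemma 7.** *For $1\le\ell\le L+1$, we have $\ln(4|\mathcal C_{\ell-1}|)\le\alpha^2\rho_\ell M$.*

**Lemma 8.** *Let $\widehat v_t\in[0,1/\rho]^n$ be adapted, with conditional mean $v_t\in[0,1]^n$ given the history before $t$. Let $\mathcal Y$ be a family of predictable sequences of probability vectors with $\ln(2|\mathcal Y|)\le\alpha^2\rho M$. Then*
$$E\max_{y\in\mathcal Y}|\langle\widehat v-v,y\rangle|\le2\alpha M .$$

Write $X\preceq Y$ if $E(X-Y)^+=O(\alpha M)$ with an absolute constant, and $X\approx Y$ if both directions hold. These relations are preserved by averaging and by a bounded number of additions.

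Let $v$ be any predictable array with entries in $[0,1]$. The martingale $\langle v,x-\pi\rangle$ has second moment at most $M$, and $\sqrt M\le\alpha M$ by Lemma 7. Hence
$$\langle v,x\rangle\approx\langle v,\pi\rangle\approx\frac1L\sum_\ell\langle v,q^\ell\rangle.\tag{4}$$
The expected size of $S_\ell$ is at most $n\rho_\ell M=\alpha B_\ell$. By Markov's inequality,
$$\Pr[q^\ell\notin\mathcal C_\ell]\le\alpha.\tag{5}$$

The following lemma is the central step. It says that the mechanism earns $\Phi$ on the reports, and that no manipulation earns more than $\Phi$ on any array.

**Lemma 9.** *Whatever the strategies, (a) $\Phi(r)\preceq\langle r,x\rangle$, and (b) $\langle v,x\rangle\preceq\Phi(v)$ for every fixed array $v$ with entries in $[0,1]$.*

**Proof.** By (5), $\langle v,q^\ell\rangle\preceq h_\ell(v)$. Averaging over $\ell$ and using (4) gives (b).

For (a), fix $\ell$ and let $\widehat v_{jt}=\mathbf 1[(t,j)\in S_\ell]/\rho_\ell$. Its conditional mean is $r_{jt}$. There is at most one mark per period, and a mark $(t,j)$ multiplies the total weight of $\mathcal C_{\ell-1}$ by $1+\alpha q^\ell_{jt}$. The total weight starts at $|\mathcal C_{\ell-1}|$ and is never below the weight of a single policy $y$. So
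$$\sum_{(t,j)\in S_\ell}\ln(1+\alpha y_{jt})\le\ln|\mathcal C_{\ell-1}|+\sum_{(t,j)\in S_\ell}\ln(1+\alpha q^\ell_{jt}).$$
For $s\in[0,1]$ we have $(1-\alpha)\alpha s\le\ln(1+\alpha s)\le\alpha s$. Dividing by $\alpha\rho_\ell$ and using Lemma 7,
$$(1-\alpha)\langle\widehat v,y\rangle\le\langle\widehat v,q^\ell\rangle+\alpha M\qquad\text{for all }y\in\mathcal C_{\ell-1}.$$
Lemma 8, applied to $\mathcal C_{\ell-1}\cup\{q^\ell\}$, turns this into $h_{\ell-1}(r)\preceq\langle r,q^\ell\rangle$.

Now average over $\ell$. The levels telescope:
$$\Phi(r)-\frac1L\sum_{\ell=1}^Lh_{\ell-1}(r)=\frac{h_L(r)-h_0(r)}L\le\alpha M .$$
Together with (4), this proves (a). □

Next we show that capping the bill at the reported value does not let an agent escape it.

**Lemma 10.** *If the agents other than $i$ are truthful, then for every strategy of $i$,*
$$b_i\approx\Phi(u^{-i})-\langle u^{-i},x\rangle .$$

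**Proof.** Here $r^{-i}=u^{-i}$. The entries of $\widehat r^{\,-i}$ are conditionally unbiased and at most $1/\rho_{L+1}$. Lemma 8, applied to $\mathcal C_L$, gives $\Phi(\widehat r^{\,-i})\approx\Phi(u^{-i})$. Thus $Q_i\approx\Phi(u^{-i})-\langle u^{-i},x\rangle$.

Lemma 9(b) now gives $0\preceq Q_i$. Since $\Phi$ is monotone and $u^{-i}\le r$, Lemma 9(a) gives
$$Q_i-\sum_tx_{it}r_{it}\approx\Phi(u^{-i})-\langle r,x\rangle\le\Phi(r)-\langle r,x\rangle\preceq0 .$$
Both truncations therefore change $Q_i$ by $O(\alpha M)$ in expectation. □

**Proof of Theorem 2.**

*Payments.* Step 3 makes the mechanism pay-per-action. Suppose an agent begins a cycle with debt $d$ and reports a total of $z$ during it. Her new debt is $(d-z)^++b_i$. Since $b_i\le z$, this is at most $\max\{d,b_i\}$. Debts thus never exceed $\lceil T/L\rceil\le2\alpha T$, and total payments differ from total bills by at most that amount.

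*Incentives.* By Lemma 10, agent $i$'s value in a cycle minus her bill satisfies
$$\sum_tx_{it}u_{it}-b_i\approx\langle u,x\rangle-\Phi(u^{-i}).$$
Under any strategy, Lemma 9(b) bounds its expectation by $\Phi(u)-\Phi(u^{-i})+O(\alpha M)$. Under truthful reporting $r=u$, and Lemma 9(a) bounds it below by $\Phi(u)-\Phi(u^{-i})-O(\alpha M)$. The quantities $\Phi(u)$ and $\Phi(u^{-i})$ do not depend on play. Summing over cycles, the gain from deviating is $O(\alpha T)$.

*Welfare.* In each cycle $\Phi(u)\ge h_0(u)$. Lemma 9(a), summed over cycles, gives (2) with error $O(\alpha T)$.

*Revenue.* Put $g_t(\sigma)=\sum_{j\ne i}\sigma_{jt}u_{jt}$. If $\ell<L$ and $q^\ell\in\mathcal C_\ell$, the third group of policies in $\mathcal C_{\ell+1}$ shows that
$$\langle u^{-i},q^\ell\rangle+\max_{\sigma\in\Pi}\sum_tq^\ell_{it}\,g_t(\sigma)\le h_{\ell+1}(u^{-i}).$$
The left side is always at most $M$. Average over $\ell$, allowing $\alpha M$ for the term $\ell=L$. By (4), (5) and Lemma 10,
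$$\max_{\sigma\in\Pi}\sum_t\pi_{it}\,g_t(\sigma)\preceq b_i .$$
Lemma 8 with $\widehat v_t=x_{it}u^{-i}_t$ and $\rho=1$ lets us replace $\pi_{it}$ by $x_{it}$. Summing over cycles gives (3) with error $O(\alpha T)$.

All implied constants are absolute, so a large enough $c$ makes each error at most $\epsilon T$. □

**Proof of Corollary 3.** Before the first period, draw the learner's sampling schedule and its internal coins. Let $N$ be the number of scheduled samples. With probability at least $1-\epsilon$, we have $N\le\kappa T/2$. If this fails, give all items to agent 1 for free.

Otherwise, each string in $\{0,1\}^N$, read as the sampled bits, determines the learner's estimates as functions of the contexts. For each string, put $n+1$ policies in $\Pi$: the one choosing the highest estimate and, for each $i$, the one choosing the highest estimate among agents other than $i$. Then $|\Pi|\le(n+1)2^N$, so (1) holds. Run $\mathcal M(\Pi,L)$. The result is $\epsilon$-IC and pay-per-action conditionally on the initial draw.

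For the analysis, generate the bits from the true values using independent coins. The resulting recommendations $j_t$ form a member of $\Pi$. So do the best estimated rivals $j^i_t$ of each agent $i$. Inequality (2) gives the first welfare bound, with an extra $\epsilon T$ for the failure event.

The variables $j_t$, $j^i_t$ and $x_t$ depend only on earlier values, the contexts so far and independent coins. We may therefore replace values by means in expectation. The remaining bounds follow from (3) and
$$\mu_{j_t,t}\ge\max_i\mu_{it}-2\Delta_t,\qquad \mu_{j^i_t,t}\ge\gamma_t-2\Delta_t .\qquad\square$$

### 5.2 The Converse

Fix a $\delta$-regular environment, an $\epsilon$-IC mechanism and an integer $K\ge1$. We may assume $\epsilon>0$. We first consider one agent $i$ and omit her index.

**Indirect utility.** Condition on the other agents' values. By independence, this does not change the law of her own. For $r\in[0,1]^T$, suppose she reports $r_t$ whenever she receives item $t$. Let $f_t(r)$ be her probability of receiving item $t$, and let $P(r)$ be her expected total payment. Since reports follow consumption, $f_t(r)$ depends only on $r_{<t}$. Define
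$$V(v)=\sup_{r\in[0,1]^T}\{\langle v,f(r)\rangle-P(r)\}.$$
Incentive compatibility gives
$$V(v)\le\langle v,f(v)\rangle-P(v)+\epsilon T\qquad\text{for all }v\in[0,1]^T.\tag{6}$$
In particular $P$ is bounded, and $V$ is finite and continuous.

**Lemma 11.** *Let $A$ and $B$ be random elements of $[0,1]^T$ with $E[A_t-B_t\mid A_{<t}]=0$ for every $t$. Then*
$$E\,V(A)\le E[\langle B,f(A)\rangle-P(A)]+\epsilon T\le E\,V(B)+\epsilon T .$$

**Proof.** Since $f_t(A)$ is a function of $A_{<t}$, we have $E\langle A,f(A)\rangle=E\langle B,f(A)\rangle$. Apply (6) to $A$, and then use the definition of $V(B)$. □

**A chain of noisy forecasts.** Let $Z^0=u$ be the agent's values and $m^0=\mu$ her conditional means. For $k=1,\dots,K$, use a fresh coin for each $t$ to draw $Z^k_t\in\{\delta,1-\delta\}$ with mean $m^{k-1}_t$, and set
$$m^k_t=E[Z^k_t\mid Z^k_{<t}].$$
Write $\bar m=m^K$. This construction does not depend on the mechanism or on the other agents.

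Let $\mathcal F^k_t$ be generated by all $Z^j_s$ with $j\ge k$ and $s\le t$. Up to time $t-1$, the levels above $k$ are functions of $Z^k_{<t}$ and independent coins. The coin that draws $Z^{k+1}_t$ is independent of $\mathcal F^k_{t-1}$. Therefore
$$E[Z^k_t\mid\mathcal F^k_{t-1}]=m^k_t\quad(k\le K),\qquad E[Z^{k+1}_t\mid\mathcal F^k_{t-1}]=m^k_t\quad(k<K).\tag{7}$$
Since $\mathcal F^{k+1}_{t-1}\subseteq\mathcal F^k_{t-1}$, it follows that $E[m^k_t\mid\mathcal F^{k+1}_{t-1}]=m^{k+1}_t$. Iterating,
$$E[u_t\mid Z^K_{<t}]=\bar m_t .\tag{8}$$

The next two lemmas show that $\bar m$ accounts for almost all the value the agent receives, although it carries little information.

**Lemma 12.** *Under truthful reporting, $E\sum_tx_t(u_t-\bar m_t)\le4K\epsilon T/\delta$.*

**Proof.** Put $\Lambda y=y+\delta(y-\bar m)$. This maps $[\delta,1-\delta]^T$ into $[0,1]^T$, and $\Lambda\bar m=\bar m$.

For $k<K$, the sequence $\Lambda m^k$ is adapted to $\mathcal F^k$, and $\Lambda Z^{k+1}$ is adapted to $\mathcal F^{k+1}$. By (7), Lemma 11 applies to both pairs
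$$(A,B)=(\Lambda m^k,\Lambda Z^{k+1})\qquad\text{and}\qquad(A,B)=(\Lambda Z^{k+1},\Lambda m^{k+1}).$$
Chaining these $2K$ inequalities gives $E\,V(\Lambda\mu)\le E\,V(\bar m)+2K\epsilon T$.

By (8), Lemma 11 also applies to $(\bar m,u)$. Finally, apply its first inequality to $(u,\mu)$. We obtain
$$E\,V(\Lambda\mu)\le E[\langle\mu,f(u)\rangle-P(u)]+(2K+2)\epsilon T .$$
By definition, $V(\Lambda\mu)\ge\langle\Lambda\mu,f(u)\rangle-P(u)$. Subtracting,
$$\delta\,E\langle\mu-\bar m,f(u)\rangle\le(2K+2)\epsilon T\le4K\epsilon T.$$
We have $E\langle\mu,f(u)\rangle=E\langle u,f(u)\rangle$, and the coins of the chain are independent of the mechanism. So the left side equals $\delta\,E\sum_tx_t(u_t-\bar m_t)$. Average over the other agents' values. □

Below, $H$ denotes entropy and $I$ mutual information, both in nats.

**Lemma 13.** $I(u;Z^K)\le(T\ln2)/K$.

**Proof.** Let $\psi(a)\in[0,\ln2]$ be the entropy of the distribution on $\{\delta,1-\delta\}$ with mean $a$. For $k\ge1$, the chain rule gives $H(Z^k)=\sum_tE\,\psi(m^k_t)$. Given $Z^{k-1}$, the coordinates of $Z^k$ are independent, so $H(Z^k\mid Z^{k-1})=\sum_tE\,\psi(m^{k-1}_t)$. Hence
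$$\sum_{k=1}^KI(Z^{k-1};Z^k)=\sum_tE[\psi(m^K_t)-\psi(m^0_t)]\le T\ln2 .$$
The sequences $Z^0,\dots,Z^K$ form a Markov chain. By data processing, each term on the left is at least $I(u;Z^K)$. □

**Proof of Theorem 4.** Build the chains of all agents independently. Summing Lemma 12 over agents gives
$$W(\mathcal M)\le E\sum_t\max_i\bar m_{it}+4nK\epsilon T/\delta.\tag{9}$$

We now construct a learner. Sample at rate $\eta$ with fresh coins. Let $Y_{it}$ be the observed bit if agent $i$ is sampled at time $t$, and a blank otherwise. Put
$$\widehat\mu_{it}=E[u_{it}\mid Y_{i,<t}],\qquad\widetilde\mu_{it}=E[u_{it}\mid Y_{i,<t},Z^K_{i,<t}].$$
By independence across agents, $\widehat\mu_{it}$ is also the mean of $u_{it}$ given all earlier samples. The learner that uses these estimates therefore has welfare $E\sum_t\max_i\widehat\mu_{it}$, and this is at most $W^*(\eta)$.

Data processing and the chain rule give
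$$I(u_i;Z^K_i)\ge I(Y_i;Z^K_i)\ge\sum_tI(Y_{it};Z^K_{i,<t}\mid Y_{i,<t}).$$
With or without conditioning on $Z^K_{i,<t}$, the variable $Y_{it}$ is non-blank with probability $\eta/n$. It is then a bit with mean $\widetilde\mu_{it}$ or $\widehat\mu_{it}$, respectively. By Pinsker's inequality, the $t$-th term is at least $(2\eta/n)E(\widetilde\mu_{it}-\widehat\mu_{it})^2$. Lemma 13 and the Cauchy–Schwarz inequality now give
$$E\sum_t\max_i|\widetilde\mu_{it}-\widehat\mu_{it}|\le\Big(T\sum_{i,t}E(\widetilde\mu_{it}-\widehat\mu_{it})^2\Big)^{1/2}\le\frac{nT}{\sqrt{\eta K}}.\tag{10}$$

By (8) and independence, $\bar m_{it}$ is the expectation of $\widetilde\mu_{it}$ given $Z^K_{1,<t},\dots,Z^K_{n,<t}$. Jensen's inequality yields $E\max_i\bar m_{it}\le E\max_i\widetilde\mu_{it}$. Combining this with (9) and (10),
$$W(\mathcal M)\le W^*(\eta)+nT\Big(\frac1{\sqrt{\eta K}}+\frac{4K\epsilon}\delta\Big).$$
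Let $s=(\epsilon/(\delta\eta))^{1/3}$. If $s>1$ the theorem is trivial. Otherwise take $K=\lceil1/(\eta s^2)\rceil\le2/(\eta s^2)$. The expression in parentheses is then at most $9s$. □

## 6 Extensions

### 6.1 Infinite Classes of Targeting Rules

Let $n=2$, and let $\mathcal H_T$ be a class of maps from contexts to agents. Its Littlestone dimension is the largest depth of a complete binary tree of contexts in which every path of choices is realized by some member. Let $d_T$ be the smaller of this dimension and $T$.

**Corollary 14.** *If some algorithm has worst-case regret $o(T)$ against $\mathcal H_T$ with non-strategic agents, then so does an $o(1)$-IC pay-per-action mechanism.*

**Proof.** Follow a uniformly random path down a tree of depth $d_T$. In each period give value 1 to the agent on the path and 0 to the other. After that, let all values be 0. Every algorithm has expected regret $d_T/2$ on this input, so $d_T=o(T)$.

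Ben-David et al. (2009) construct a set of at most $\sum_{k\le d_T}\binom Tk$ policies such that, on every sequence of $T$ contexts, each member of $\mathcal H_T$ agrees throughout with one of them. This set has size $e^{o(T)}$. Apply Theorem 2 with $\epsilon$ tending to zero slowly. □

### 6.2 The Role of Regularity

Both parts of Definition 2 are needed in Theorem 4. In the two examples below $T$ is even. In each, a learner that did not sample the previous period sees mean $1/2$ for every agent, so $W^*(\eta)\le(1/2+\eta)T$.

*Means at the boundary.* Agent 2 always has value $1/2$. Agent 1 has $u_{1,2k}=u_{1,2k-1}$, and these are independent fair bits. Give every odd item to agent 1 for free. Give her the next item if she reported 1 and has never reported less than 1 on an even item; she pays her report for it. Otherwise give it to agent 2 for free.

Agent 1 can earn at most 1 in total from even items, and truthfulness earns 0 from them. Agent 2's reports are ignored. So the mechanism is $(1/T)$-IC, and its welfare is $5T/8$.

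*Correlated agents.* There are three agents. Let $u_{3,2k-1}=u_{1,2k}$ be uniform on $\{1/4,3/4\}$, independently over $k$, and let all other values be $1/2$. Give odd items to agent 3. Give the next item to agent 1 if the report exceeds $1/2$, and to agent 2 otherwise. Charge nothing.

No agent's report affects her own allocation, so the mechanism is exactly incentive compatible. Its welfare is $9T/16$.

## 7 Discussion and Open Problems

**Other learning algorithms.** NSV ask whether learners that are not based on sampling can do better. For welfare per period in regular environments, with incentives required on all value sequences, Theorem 1 says that they cannot. The theorem does not address lower-order terms, such as their question about $\sqrt T$ regret.

**Rates and computation.** For fixed $n$, Corollary 3 needs an exploration rate of $\epsilon^{O(1/\epsilon)}$, whereas Theorem 4 is informative when $\eta$ is much larger than $\epsilon$. We do not claim that either dependence is optimal. The mechanism also enumerates exponentially many policies. It would be useful to know which learners admit an efficient version.

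**Correlated values.** Theorem 2 allows arbitrary correlation. The second example of Section 6.2 shows that more is then possible, since one agent's reports can guide the choice between two others. Characterizing the attainable welfare in that case remains open.

**Bids.** Theorem 4 relies on reports coming after consumption. It identifies the welfare that cannot be recovered from such reports under prior-free incentives. Recovering it requires another channel, such as the optional bids discussed by NSV.

## A Omitted Proofs

**Proof of Lemma 7.** Condition (1) implies $T\ge L$, so $M\ge T/(2L)$. Since $L\ge4$,
$$\alpha^2\rho_1M\ge(nL)^{-4-6L}T\ge\kappa T\ge\ln(2n|\Pi|)\ge\ln(4|\Pi|).\tag{11}$$
This is the case $\ell=1$.

Assume the claim for some $\ell\le L$. Let $N_\ell$ be the number of records with at most $B_\ell$ marks. Since $0<B_\ell\le nM$,
$$N_\ell\le(enM/B_\ell)^{B_\ell}=(e\alpha/\rho_\ell)^{B_\ell}.$$
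By construction,
$$|\mathcal C_\ell|\le|\mathcal C_{\ell-1}|(1+n|\Pi|)+N_\ell\le2n|\Pi|\,|\mathcal C_{\ell-1}|\,N_\ell .$$
The induction hypothesis and (11) give
$$\ln(4|\mathcal C_\ell|)\le\alpha^2\rho_\ell M\,\big(2+nL^3\ln(e\alpha/\rho_\ell)\big).$$
We have $\ln(e\alpha/\rho_\ell)\le1+\ln n+6L\ln(nL)\le n+6nL^2$. So the last factor is at most $8n^2L^5\le(nL)^6=\rho_{\ell+1}/\rho_\ell$. □

**Proof of Lemma 8.** Put $\lambda=\alpha\rho$ and fix $y\in\mathcal Y$. The variable $X_t=\sum_j\widehat v_{jt}y_{jt}$ lies in $[0,1/\rho]$ and has conditional mean at most 1. Its conditional variance is therefore at most $1/\rho$. Applying $e^z\le1+z+z^2$ for $|z|\le1$ period by period,
$$E\exp(\pm\lambda\langle\widehat v-v,y\rangle)\le\exp(\lambda^2M/\rho).$$
Sum over $y$ and both signs, and use Jensen's inequality. The expected maximum is at most $\ln(2|\mathcal Y|)/\lambda+\lambda M/\rho\le2\alpha M$. □

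**Proof of Theorem 5.** By reverse martingale convergence,
$$e_m:=\sum_iE\Big|E[u_{i0}\mid u_{is},\,s\le-m]-\mu^\infty_{i0}\Big|\longrightarrow0\qquad(m\to\infty).$$
By independence, conditioning also on the other agents' past values does not change these forecasts.

*Part (b).* With probability at least $1-m\eta$, a learner takes no sample in periods $t-m+1,\dots,t-1$. Its recommendation at time $t$ then depends only on values up to $t-m$ and independent coins. Hence $W^*(\eta)\le(w^*+e_m+m\eta)T$. Choose $m$, then $\eta$, and then $\epsilon$ in Theorem 4, so that each of the three errors is at most $\zeta T/3$.

*Part (a): zero-entropy choices lie near $\Pi_\epsilon$.* We use the following classical fact (Rokhlin and Sinai 1961). For a stationary process on a finite alphabet, any finitely valued function measurable with respect to the remote past generates, under the shift, a process of entropy rate zero.

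Fix $0<\zeta<1$ and round each $\mu^\infty_{it}$ down to a multiple of $\zeta$. Let $J_t$ be the agent with the highest rounded forecast, and let $J^i_t$ be the highest among agents other than $i$. Break ties by index. Each agent's rounded process has entropy rate zero. By subadditivity, so do the stationary processes $J$ and $J^i$.

Choose $k$ with $H(J_1,\dots,J_k)\le\zeta\kappa k/2$. Consider the words of length $k$ that have probability at least $e^{-\kappa k/2}$. By Markov's inequality applied to the negative log-probability, a block of $J$ falls outside this set with probability at most $\zeta$. For large $T$ the set is a dictionary.

Replace each block outside the dictionary by a fixed word from it. This gives a random member of $\Pi_\epsilon$ that differs from $J$ in at most $\zeta T$ periods in expectation. The same holds for each $J^i$.

*Welfare.* The choice $J_t$ depends only on the remote pasts, so $E\,u_{J_t,t}=E\,\mu^\infty_{J_t,t}\ge w^*-\zeta$. By (2), $W(\mathcal U_\epsilon)\ge(w^*-2\zeta-\epsilon)T$ for large $T$. Let $\zeta\to0$.

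*Revenue.* By (3), for large $T$,
$$R(\mathcal U_\epsilon)\ge\sum_tE\sum_i\pi_{it}\,u_{J^i_t,t}-n(\epsilon+\zeta)T .$$
Fix $m$. Let $\pi'_t$ be the vector the mechanism would use at time $t$ if all marks after time $t-m$ were erased. A period produces a mark with probability at most $n\sum_{\ell\le L}\rho_\ell\le\alpha\le\epsilon$. Thus $\Pr[\pi'_t\ne\pi_t]\le m\epsilon$.

Both $\pi'_t$ and $J^i_t$ depend only on values up to $t-m$ and independent coins. Consequently,
$$E\sum_i\pi_{it}\,u_{J^i_t,t}\ge E\sum_i\pi'_{it}\,\mu^\infty_{J^i_t,t}-e_m-m\epsilon\ge r^*-\zeta-e_m-m\epsilon .$$
The last step holds because the best rival of any agent has at least the second-highest forecast. Letting $\zeta\to0$ gives
$$\liminf_{T\to\infty}R(\mathcal U_\epsilon)/T\ge r^*-e_m-(m+n)\epsilon .$$
Now let $\epsilon\to0$, and then $m\to\infty$. □
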